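# A Short Proof and a Correction of an Edge Bound for Nonconvex Nonsmooth Image Restoration

Claude

*Autonomous unpublished manuscript*

**Abstract**—Nikolova, Ng and Tam stated a lower bound on the nonzero gradient norms of the local minimizers of regularized least-squares energies, for concave potentials with nondecreasing second derivative. The bound depends on the minimizer and involves the number $K$ of its edge pixels. We give a three-step proof that uses one-variable calculus on the ray through the minimizer. It yields the published constants for every global minimizer, and for every local minimizer under an explicit condition on the potential. With $K$ replaced by $1$, it covers every local minimizer and every admissible potential. Some restriction is unavoidable: the published statement is false for a seven-pixel signal, and our condition characterizes the potentials for which it holds at all local minimizers of all such energies.

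**Index Terms**—Edge recovery, global minimizers, image restoration, local minimizers, lower bounds, nonconvex nonsmooth regularization.

## I. INTRODUCTION

In many imaging problems an image $\mathbf f\in\mathbb R^p$ has to be estimated from data

$$\mathbf g=H\mathbf f+\mathbf n\in\mathbb R^q, \tag{1}$$

where the matrix $H$ models the acquisition and $\mathbf n$ is noise. A standard estimate is a minimizer $\hat{\mathbf f}$ of the energy

$$J(\mathbf f)=\|H\mathbf f-\mathbf g\|^2+\beta\sum_{i\in I}\varphi(\|\mathrm D_i\mathbf f\|),\qquad \beta>0. \tag{2}$$

Here $I=\{1,\dots,p\}$, the norms are Euclidean, and $\varphi$ is a potential function (PF). The $s\times p$ matrix $\mathrm D_i$ usually gives the discrete gradient at pixel $i$, but may be arbitrary in what follows.

### A. Lower Bounds on Edges

Concave PFs favor images whose differences either vanish or are large. For $s=1$, lower bounds expressing this were proved by Nikolova [2], and under box constraints by Chen, Ng and Zhang [4]. The isotropic case $s\ge2$ is the subject of the main theorem of Nikolova, Ng and Tam [1, Th. 2], whose threshold depends on $\hat{\mathbf f}$. Thresholds independent of the minimizer were later obtained for isotropic models by Zeng and Wu [5]; see [6] for an overview.

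Our purpose is a simple, self-contained proof of [1, Th. 2]. That theorem cannot be proved exactly as printed, because it fails for some nonglobal minimizers (Example 1). Under the assumptions on $\varphi$ made in [1], we prove it

- as printed, for all global minimizers;
- as printed, for all local minimizers, for exactly those PFs for which it is true;
- with $1$ in place of the number of edge pixels, in all remaining cases.

"As printed" is subject to one endpoint convention, explained after (3). The results are stated in Section II and compared with earlier proofs in Section III. Section IV concludes. The proofs are in the Appendix, and the main one is Appendix A.

## II. PROPERTIES OF THE MINIMIZERS OF $J$

Let $M\subset(0,\infty)$ be a finite, possibly empty set, and put $\Omega=(0,\infty)\setminus M$. We assume throughout:

**H1:** $\varphi$ is continuous and nondecreasing on $[0,\infty)$, and $\varphi(0)=0$.

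**H2:** $\varphi$ is $\mathcal C^2$ on $\Omega$, and $\varphi'(t^-)>\varphi'(t^+)$ for $t\in M$.

**H3:** $c\overset{\text{def}}{=}-\varphi''$ is nonincreasing on $\Omega$, with $c(0^+)\in(0,\infty]$ and $\lim_{t\to\infty}c(t)=0$.

These follow from the assumptions of [1]. They imply that $c\ge0$ and that $\varphi$ is concave. The condition imposed in [1] on the kernels of $H$ and the $\mathrm D_i$ is not needed. Table I lists the PFs considered there.

**TABLE I.** The PFs of [1] and the validity of condition (5) below.

| | $\varphi(t)$ | $t^2c(t)$ | (5) holds |
|---|---|---|---|
| (f1) | $t^a$, $0<a<1$ | $a(1-a)t^a$ | yes |
| (f2) | $at/(1+at)$, $a>0$ | $2a^2t^2/(1+at)^3$ | no |
| (f3) | $\log(1+at)$, $a>0$ | $a^2t^2/(1+at)^2$ | yes |
| (f4) | $\min\{t^a,t^d\}$, $0<d<\min\{a,1-a\}$ | $a(1-a)t^a$ if $t<1$; $d(1-d)t^d$ if $t>1$ | no |
| (f5) | $\min\{t^a,1\}$, $0<a<1$ | $a(1-a)t^a$ if $t<1$; $0$ if $t>1$ | no |

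For $\gamma\ge0$ define, with $\inf\varnothing=\infty$,

$$\theta(\gamma)=\inf\{t\in\Omega:\ c(t)/t\le\gamma\},\qquad T=\theta(0). \tag{3}$$

This is the threshold of [1]. Indeed, $c(t)/t$ is continuous on $\Omega$ and decreases from $\infty$ to $0$, strictly so while it is positive. Hence $0<\theta(\gamma)\le T$, and for $\gamma>0$ the number $\theta(\gamma)$ is the unique solution of $\xi(\theta)=-\gamma$, where $\xi(t)=\varphi''(t)/t$ with its jumps on $M$ filled in. The inequality $\theta<T$ written in [1] holds unless $\gamma=0$ or $T\in M$. In those two cases the equation may have no root below $T$, and (3) then gives $\theta=T$.

With a local minimizer $\hat{\mathbf f}$ we associate $t_i=\|\mathrm D_i\hat{\mathbf f}\|$ and $K=\#\{i:t_i>0\}$. If $K=0$ there is no edge to bound. If $K\ge1$, put

$$\kappa=\min\{t_i:t_i>0\},\qquad \alpha=\max\{1,\kappa^{-3}\}. \tag{4}$$

The following is the main result. It is proved in Appendix A.

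**Theorem 1:** *Assume H1–H3, and let $\hat{\mathbf f}$ be a local minimizer of $J$ with $K\ge1$. Then no $t_i$ belongs to $M$, and $\|H\hat{\mathbf f}\|\le\|\mathbf g\|$. Let $N=K$ if at least one of the following holds, and let $N=1$ otherwise:*

*(a) $J(\hat{\mathbf f})\le J(\mathbf 0)$, as is the case for every global minimizer;*

*(b) the function $w(r)\overset{\text{def}}{=}\min\{r^2,1/r\}\,c(r)$ satisfies*

$$w(r)\le t^2c(t)\qquad\text{for all } r\le t \text{ in }\Omega. \tag{5}$$

*Let $\theta=\theta(\gamma)$ for either of the values*

$$\gamma=\frac{2\alpha\|H\hat{\mathbf f}\|^2}{\beta N}\qquad\text{or}\qquad\gamma=\frac{2\alpha\|\mathbf g\|^2}{\beta N}. \tag{6}$$

*Then*

$$\text{either}\quad\|\mathrm D_i\hat{\mathbf f}\|=0\quad\text{or}\quad\|\mathrm D_i\hat{\mathbf f}\|\ge\theta,\qquad\forall i\in I, \tag{7}$$

*and the inequality is strict if $\theta\in M$.*

*Remark 1:* The statement of [1, Th. 2] is (6)–(7) with $N=K$ for all local minimizers. For the second value of $\gamma$ it also assumes that $\operatorname{rank}H=p$ or that $\varphi$ is strictly increasing. We need neither. Condition (5) holds whenever $t^2c(t)$ is nondecreasing, so (f1) and (f3) satisfy it. It fails for (f2) and (f5) as $t\to\infty$, and for (f4) as $r\nearrow1$ and $t\searrow1$.

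The rest of this section examines the limits of Theorem 1 and plays no part in its proof. We begin with signals having prescribed edges; see Appendix B.

**Lemma 1:** *Let $\beta>0$, $t_1,\dots,t_K\in\Omega$ and $b_1,\dots,b_K>0$ satisfy $2b_i^2>\beta c(t_i)$. Take $p=q=K+1$, $\mathrm D_i\mathbf f=f_{i+1}-f_i$ for $i\le K$, and $\mathrm D_p=0$. Define*

$$H\mathbf f=(b_1\mathrm D_1\mathbf f,\dots,b_K\mathrm D_K\mathbf f,\ f_1),\qquad g_i=b_it_i+\frac{\beta\varphi'(t_i)}{2b_i}\ \ (i\le K),\qquad g_p=0.$$

*Then $H$ is invertible, and $\hat{\mathbf f}=(0,\,t_1,\,t_1+t_2,\dots,\,t_1+\dots+t_K)$ is a strict local minimizer of $J$ with $\|H\hat{\mathbf f}\|^2=\sum_ib_i^2t_i^2$.*

*Example 1:* Take $\varphi(t)=t/(1+t)$, which is (f2), with $\beta=4$ and $K=6$. Let $t_1=b_1=1$, and let $t_i=99$ and $b_i=1/400$ for $2\le i\le6$. Since $c(t)=2/(1+t)^3$, the conditions of Lemma 1 read $2>1$ and $1.25\cdot10^{-5}>8\cdot10^{-6}$. Thus

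$$\hat{\mathbf f}=(0,1,100,199,298,397,496)$$

is a strict local minimizer, with $\kappa=\alpha=1$. The data are $g_1=3/2$ and $g_2=\dots=g_6=131/400<1/3$, so

$$\|H\hat{\mathbf f}\|^2\le\|\mathbf g\|^2<\tfrac94+\tfrac59<3.$$

With $N=K$, both values in (6) are smaller than $1/4=c(1)$. Therefore $\theta>1=\|\mathrm D_1\hat{\mathbf f}\|$, and (7) fails. As $H$ is invertible and $\varphi$ is strictly increasing, this contradicts both [1, (10)] and [1, (11)].

The next theorem, proved in Appendix C, shows that neither (5) nor the fallback value $N=1$ can be improved in general.

**Theorem 2:** *Assume H1–H3, fix $\beta>0$, and use the first value of $\gamma$ in (6).*

*i) If (5) fails, then (7) with $N=K$ fails for some strict local minimizer of an energy from Lemma 1.*

*ii) If $t^2c(t)\to0$ as $t\to\infty$, then for every $K\ge1$ and every real $N>1$, (7) fails for some such minimizer with exactly $K$ edges.*

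*Remark 2:* Through $\alpha$, the threshold in (7) depends on $\kappa$ itself, here as in [1]. For $\kappa\le1$, the bound in terms of $\mathbf g$ amounts to $\beta N\kappa^2c(\kappa)\le2\|\mathbf g\|^2$. By (13) below, $\kappa^2c(\kappa)\le2\varphi(\kappa)$, which tends to $0$ with $\kappa$. So (7) alone does not exclude arbitrarily faint edges.

To exclude them, one dilates only the small differences of $\hat{\mathbf f}$. The resulting statement is of the kind established in [2] and [5]. We claim no priority for it, and include the short proof in Appendix D.

**Theorem 3:** *Assume H1–H3. If $c(0^+)=\infty$, there is $\theta_*>0$, depending only on $H$, $\{\mathrm D_i\}$, $\beta$ and $\varphi$, such that (7) holds with $\theta=\theta_*$ for all $\mathbf g$ and all local minimizers. If $c(0^+)<\infty$, then for every $\beta>0$ there are $H$ and $\{\mathrm D_i\}$ for which no such $\theta_*$ exists.*

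## III. METHOD OF PROOF

### A. Comments on Earlier Proofs

The argument of [1] restricts $J$ to a ball in the subspace that preserves the zero differences. A separate theorem then excludes the points of $M$. Next the Hessian of the restricted energy is computed and tested on a rescaled copy of $\hat{\mathbf f}$, in order to reach a contradiction. Finally, $\|H\hat{\mathbf f}\|\le\|\mathbf g\|$ is imported from [3].

The factor $K$ enters at [1, (45)], where $\sum_{t_i>0}\xi(t_i)$ is bounded above by $K\xi(\kappa)$. Since $\xi$ is increasing, the inequality goes the other way. Example 1 shows that the defect cannot be repaired for all local minimizers. We know of no other proof of [1, Th. 2] and of no earlier correction.

The proofs of uniform bounds for isotropic models rely, according to [6], on the conservativeness of discrete gradient fields.

### B. Our Approach

The choice of the direction $\hat{\mathbf f}$ is due to [1]. We restrict $J$ to the ray through $\hat{\mathbf f}$ *before* differentiating. Since $\|\mathrm D_i(\lambda\hat{\mathbf f})\|=\lambda t_i$, the matrices $\mathrm D_i$ disappear. No subspace, Hessian or outside theorem is then required, and the exclusion of $M$ and the bound on $\|H\hat{\mathbf f}\|$ take one line each.

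The factor $K$ is recovered by comparing $\hat{\mathbf f}$ with the endpoint $\mathbf 0$ of the ray. This replaces $t^2c(t)$, which need not be monotone, by $2(\varphi(t)-t\varphi'(t))$, which always is.

Two further ideas come from elsewhere. Comparison with the energy of a reference point is used in the $\ell_2$-$\ell_p$ theory of Chen, Xu and Ye [7]. Test vectors of minimal norm, as in Appendix D, appear in [2] and [6].

## IV. CONCLUDING REMARKS

The edge bound of [1] follows from the behavior of $J$ on a single ray. Under H1–H3, its constants are correct for global minimizers. They are correct for all local minimizers of all energies (2) if and only if $\varphi$ satisfies (5). This characterization comes from the first value of $\gamma$ in (6). The weaker bound in terms of $\|\mathbf g\|$ also fails for (f2), but we have not classified the PFs for which it alone survives with $N=K$.

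## APPENDIX

### A. Proof of Theorem 1

All sums run over the $K$ indices with $t_i>0$. The function

$$h(\lambda)=J(\lambda\hat{\mathbf f})=\|\lambda H\hat{\mathbf f}-\mathbf g\|^2+\beta\sum\varphi(\lambda t_i),\qquad\lambda\ge0, \tag{8}$$

has a local minimum at $\lambda=1$.

*Step 1: optimality on the ray.* We have

$$0\le h'(1^+)-h'(1^-)=\beta\sum t_i\big(\varphi'(t_i^+)-\varphi'(t_i^-)\big).$$

A term of this sum is negative if $t_i\in M$ and zero otherwise, so no $t_i$ lies in $M$. Thus $h$ is $\mathcal C^2$ near $1$, and the conditions $h'(1)=0$ and $h''(1)\ge0$ read

$$2\langle H\hat{\mathbf f},\mathbf g\rangle-2\|H\hat{\mathbf f}\|^2=\beta\sum t_i\varphi'(t_i), \tag{9}$$

$$2\|H\hat{\mathbf f}\|^2\ge\beta\sum t_i^2c(t_i). \tag{10}$$

Since $\varphi'\ge0$, (9) and the Cauchy–Schwarz inequality give $\|H\hat{\mathbf f}\|\le\|\mathbf g\|$.

*Step 2: counting the edges.* We show that

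$$2\|H\hat{\mathbf f}\|^2\ge\beta N\,w(\kappa). \tag{11}$$

One term of the sum in (10) equals $\kappa^2c(\kappa)\ge w(\kappa)$, which settles $N=1$. Under (b), all $K$ terms are at least $w(\kappa)$. Under (a), using $h'(1)=0$ and expanding (8),

$$0\le h(0)-h(1)+h'(1)=\|H\hat{\mathbf f}\|^2-\beta\sum\big(\varphi(t_i)-t_i\varphi'(t_i)\big). \tag{12}$$

Now $\varphi'$ is nonincreasing, its jumps are downward, and its slope is at most $-c(\kappa)$ on $(0,\kappa)\setminus M$. Therefore

$$\varphi(t_i)-t_i\varphi'(t_i)=\int_0^{t_i}\big(\varphi'(x)-\varphi'(t_i)\big)\,dx\ge\int_0^{\kappa}c(\kappa)(\kappa-x)\,dx=\tfrac12\kappa^2c(\kappa). \tag{13}$$

Inserting (13) into (12) gives (11).

*Step 3: the threshold.* Since $\alpha w(\kappa)=c(\kappa)/\kappa$, inequality (11) and $\|H\hat{\mathbf f}\|\le\|\mathbf g\|$ give $c(\kappa)/\kappa\le\gamma$ for both values in (6). Hence $\kappa\ge\theta(\gamma)$ by (3). Equality is impossible if $\theta(\gamma)\in M$, because $\kappa\notin M$. ∎

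### B. Proof of Lemma 1

The map $\mathbf f\mapsto(x_1,\dots,x_K,f_1)$ with $x_i=\mathrm D_i\mathbf f$ is invertible, and hence so is $H$. In these coordinates

$$J=f_1^2+\sum_{i=1}^K\big[(b_ix_i-g_i)^2+\beta\varphi(|x_i|)\big].$$

At $x_i=t_i$, the $i$th bracket has first derivative $0$ and second derivative $2b_i^2-\beta c(t_i)>0$. So $\hat{\mathbf f}$ is a strict local minimizer, and $H\hat{\mathbf f}=(b_1t_1,\dots,b_Kt_K,0)$. ∎

### C. Proof of Theorem 2

We apply Lemma 1 with $t_1=r$, $t_2=\dots=t_K=t\ge r$ and $b_2=\dots=b_K=b$. Then $\kappa=r$, and it suffices to arrange that

$$2\|H\hat{\mathbf f}\|^2=2b_1^2r^2+2(K-1)b^2t^2<\beta N\,w(r). \tag{14}$$

Indeed, (14) means that $\gamma<c(r)/r$. As $c(x)/x$ is nonincreasing and continuous at $r$, this gives $\theta(\gamma)>r$, so (7) fails for $i=1$.

i) Choose $r\le t$ violating (5), any admissible $b_1$, and $b$ such that $\beta t^2c(t)<2b^2t^2<\beta w(r)$. Then (14) holds with $N=K$ for all large $K$.

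ii) Choose $r\in\Omega$ with $r\le1$ and $c(r)>0$, so that $w(r)=r^2c(r)>0$. Admissible $b_1$ and $b$ bring $2\|H\hat{\mathbf f}\|^2/\beta$ arbitrarily close to $w(r)+(K-1)t^2c(t)$. This is smaller than $Nw(r)$ for large $t$. ∎

### D. Proof of Theorem 3

Suppose that $c(0^+)=\infty$. For nonempty $S\subseteq I$, let $\mathrm D_S$ be the matrix obtained by stacking the $\mathrm D_i$, $i\in S$, and let $\mathrm D_S^\dagger$ be its pseudoinverse. Put $C=p\max_S\|\mathrm D_S^\dagger\|^2$. The function $\rho(x)=\varphi'(x^+)/x$, extended by $\rho(\infty)=0$, is nonincreasing on $(0,\infty]$.

Let $\tau_1>\dots>\tau_m$, $m\le p$, be the distinct positive values among the $t_i$, and let $\tau_0=\infty$. By Theorem 1, none of them lies in $M$. Fix $k\in\{1,\dots,m\}$ and set

$$S=\{i\in I:t_i\le\tau_k\},\qquad \mathbf v=\mathrm D_S^\dagger\mathrm D_S\hat{\mathbf f}.$$

Then $\mathrm D_i\mathbf v=\mathrm D_i\hat{\mathbf f}$ for $i\in S$, and $\|\mathbf v\|^2\le C\tau_k^2$.

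Consider $J(\hat{\mathbf f}+\lambda\mathbf v)$ near $\lambda=0$. For $i\in S$, the $i$th regularization term is $\varphi((1+\lambda)t_i)$. It vanishes identically if $t_i=0$, and otherwise has second derivative $-t_i^2c(t_i)\le0$ at $0$.

For $i\notin S$, we have $t_i\ge\tau_{k-1}$. The function $n(\lambda)=\|\mathrm D_i(\hat{\mathbf f}+\lambda\mathbf v)\|$ is smooth near $0$ and satisfies $nn''+(n')^2=\|\mathrm D_i\mathbf v\|^2$. Since $\varphi''\le0\le\varphi'$,

$$(\varphi\circ n)''(0)\le\frac{\varphi'(t_i)}{t_i}\|\mathrm D_i\mathbf v\|^2\le\rho(\tau_{k-1})\|\mathrm D_i\mathbf v\|^2.$$

The second derivative of $J(\hat{\mathbf f}+\lambda\mathbf v)$ at $0$ is nonnegative. Keeping one index of $S$ with $t_i=\tau_k$ and dividing by $\beta\tau_k^2$, we obtain

$$c(\tau_k)\le R(\tau_{k-1}),\qquad R(x)\overset{\text{def}}{=}C\big(2\|H\|^2/\beta+\|\mathrm D_I\|^2\rho(x)\big).$$

Define $\theta_0=\infty$ and $\theta_k=\inf\{t\in\Omega:c(t)\le R(\theta_{k-1})\}$. These numbers do not depend on $\mathbf g$ or $\hat{\mathbf f}$, and they are positive because $c(0^+)=\infty$. As $R$ is nonincreasing, induction gives $\tau_k\ge\theta_k$. We may take $\theta_*=\min\{1,\theta_1,\dots,\theta_p\}$.

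If $c(0^+)<\infty$, apply Lemma 1 with $K=1$ and a fixed $b_1$ such that $2b_1^2>\beta c(0^+)$. Then $H$ is fixed, and every $t_1\in\Omega$ is the edge of a strict local minimizer for suitable $\mathbf g$. ∎
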